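# How much can censored pairs count? Sharp efficiency bounds for the win ratio test with positively dependent survival endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials with hierarchical survival endpoints usually compare two patients over the follow-up that they share, so a tie on death created by censoring is handled as if it were genuine. We determine how much information this wastes. We assume continuous event times, independent censoring and no baseline covariates, and we measure efficiency near the hypothesis of no treatment effect. If a comparison made at a censoring time can later be reversed, the win ratio test can be improved uniformly. A model-free correction, computed from censored pairs *within* each arm, keeps the estimand and raises the limiting power against every local alternative that the test detects. Positive dependence limits the possible gain. For a class of laws containing all shared frailty models, we find the exact worst-case efficiency for each censoring design and each number $Q$ of components. With two components and equal censoring it is $0.8525\ldots$, so no test can save more than 14.8% of the sample size against all local alternatives at once. The constant becomes $3/4$ under unequal censoring and allocation, and zero without positive dependence. For the restricted-time net benefit, an estimator with no event time model has efficiency above $1/2$ throughout the class, for every $Q$. Standard inverse probability of censoring weighting has no such guarantee.

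## 1 Introduction

Hierarchical composite endpoints allow a clinical trial to use nonfatal events while keeping death as the leading consideration. In the usual analysis, each treated patient is compared with each control over their shared follow-up, first on death and then on the other components in order (Finkelstein and Schoenfeld, 1999; Buyse, 2010; Pocock et al., 2012). The numbers of wins and losses give the net benefit, the win ratio and the win odds. Near the null hypothesis these summaries lead to the same test, which we call the *standard test*. Its large-sample distribution is well understood (Bebu and Lachin, 2016).

The standard test moves on to hospitalization whenever censoring has hidden the order of the two deaths, and this can happen in most pairs. In the HF-ACTION trial at four years, 58.3% of treated–control pairs have an observed ordering on hospitalization while their comparison on death remains open (Fang and Li, 2026a, revised version). Fang and Li call such ties on death *censoring-induced*. Unlike a genuine tie, a censoring-induced tie gives only a provisional result, because the patient who leads on hospitalization may be the first to die.

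Recent work has concentrated on restricted-time estimands, which do not depend on the censoring law (Oakes, 2016; Mao, 2024). Inverse probability of censoring weighting (IPCW) estimates them by discarding provisional results (Cui et al., 2025). Conditional tie weighting retains these results with the help of a copula model (Fang and Li, 2026a). Doubly robust methods are efficient when their working models are correct (Fang and Li, 2026b; Huang et al., 2026). For the standard statistic, reversals are known to cause intransitivity (Oakes, 2020) and to destroy independent increments across interim analyses (Mao and Kim, 2026).

These results leave open how much is at stake. Does the standard test lose information by accepting provisional results? If so, how much could any method recover, even one that knew the joint law of the event times under the null hypothesis?

We answer both questions under independent censoring and without baseline covariates. The standard test loses information exactly when reversals occur, and a single within-arm statistic always recovers part of the loss. Our main contribution is the exact worst case of the loss over a class of positively dependent laws. The bound is in the spirit of that of Hodges and Lehmann (1956) for the Wilcoxon test, and its least favorable laws have independent components. The same argument gives a sharp factor-of-two guarantee for a simple estimator of the restricted-time net benefit.

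The projection used to define the loss is the classical one of Robins and Rotnitzky (1992). Augmenting a test by mean-zero censoring terms is also an established idea, used for the log-rank test by Lu and Tsiatis (2008). To our knowledge, the reversal criterion and the sharp bounds are new.

## 2 Censoring-induced ties and the efficiency of win statistics

### 2.1 Win estimands

Arm $a\in\{1,0\}$ contains $n_a$ patients, and $n=n_1+n_0$. Each patient has event times $\mathbf T=(T_1,\dots,T_Q)\in(0,\infty]^Q$, listed in decreasing priority, with law $P_a$. The first component is death. Follow-up ends at a censoring time $C\le\tau<\infty$, and $G_a(t)=\Pr(C\ge t)$ in arm $a$. The history $\mathcal F_t$ records the types and times of all events with $T_q\le t\wedge T_1$. The observation $O$ consists of $C\wedge T_1$ and the history at that time.

The hierarchy can be expressed through one number. Define a patient's *standing* at time $t$, and the *verdict* for a pair, by

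$$
R(t)=\min\{(q-1)\tau+T_q:\ T_q\le t\},\qquad h_{ij}(t)=\operatorname{sign}\{R_i(t)-R_j(t)\}. \tag{1}
$$

An event-free patient has $R(t)=\infty$, and $\operatorname{sign}(\infty-\infty)=0$. Then $h_{ij}(t)$ equals $1$, $-1$ or $0$ according as patient $i$ wins, loses or ties at horizon $t$. For treated $i$ and control $j$, the restricted-time net benefit is $\mathrm{NB}(t)=\mathrm E\,h_{ij}(t)$.

### 2.2 The standard test and its efficiency

The standard statistic and its estimand are

$$
\widehat\Delta=\frac1{n_1n_0}\sum_{i\in\text{arm }1}\ \sum_{j\in\text{arm }0}h_{ij}(C_i\wedge C_j),\qquad \Delta=\int\mathrm{NB}(t)\,\mu(\mathrm dt), \tag{2}
$$

where $\mu$ is the law of $C_i\wedge C_j$. The statistic is observable because a verdict never changes after the first death in the pair. For $Q=1$ it is the statistic of Gehan (1965).

Fix a null law $P_1=P_0=P$ and the censoring laws. We consider the local alternatives

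$$
\mathrm dP_{a,n}=(1+n^{-1/2}b_a)\,\mathrm dP,\qquad a=0,1, \tag{3}
$$

where each $b_a$ is bounded and $\mathcal F_\tau$-measurable with mean zero. Under the conditions of Section 3, $\sqrt n\,\widehat\Delta$ converges in law to $\mathcal N\{\delta(b),V\}$. The one-sided Wald test therefore has limiting power $\Phi\{\delta(b)/\sqrt V-z_{1-\alpha}\}$.

Let $I(b)$ be the Fisher information of the observed data along (3). By the Neyman–Pearson lemma, no test with asymptotic level $\alpha$ at $P$ has limiting power above $\Phi\{\sqrt{I(b)}-z_{1-\alpha}\}$. We define the *efficiency* of the standard test as

$$
e(P)=\sup_{b:\,I(b)>0}\frac{\delta(b)^2}{V\,I(b)}. \tag{4}
$$

Suppose a competitor uses a fraction $f$ of the sample and matches the power of the standard test against every local alternative with $\delta(b)>0$. Then $f\ge e(P)$, even if the competitor knows $P$. Theorem 3.1 shows that every $f>e(P)$ is achievable without knowing $P$. Thus $1-e(P)$ is exactly the fraction of the sample that the standard test wastes. A test aimed at one particular alternative may gain more there, at a cost elsewhere.

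### 2.3 Within-arm augmentation

When a patient is censored alive, compare that patient with everyone in the same arm who is still alive and under observation:

$$
\widehat U_a=\frac1{n_a(n_a-1)}\sum_{i\ne j\in\text{arm }a}u_{ij},\qquad u_{ij}=\mathrm I\{C_i<C_j\wedge T_{1i}\wedge T_{1j}\}\,h_{ij}(C_i). \tag{5}
$$

This is the net win fraction contributed by censoring-induced ties within arm $a$. Exchanging $\mathbf T_i$ and $\mathbf T_j$ changes the sign of $u_{ij}$, so $\mathrm E\,\widehat U_a=0$ whatever the treatment effect.

Further contrasts can be added. Let $f^{(1)},f^{(2)},\dots$ enumerate the indicators

$$
f_t=\mathrm I\{t\le r_1\}\prod_{q\in\mathcal Q}\mathrm I\{T_q\le t\wedge r_q\},\qquad \mathcal Q\subseteq\{2,\dots,Q\},\quad r_1,r_q\text{ rational}. \tag{6}
$$

For a fixed $p\ge0$, extend $u_{ij}$ to a vector of length $p+1$. Its $l$th additional coordinate has $f^{(l)}_t(\mathbf T_i)-f^{(l)}_t(\mathbf T_j)$ in place of $h_{ij}(t)$. The choice $p=0$ is (5) itself.

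Write $H_{ij}=h_{ij}(C_i\wedge C_j)$, and form the patient-level averages

$$
\widehat\phi_{1i}=\frac1{n_0}\sum_jH_{ij}-\widehat\Delta,\qquad \widehat\phi_{0j}=\widehat\Delta-\frac1{n_1}\sum_iH_{ij},\qquad \widehat\eta_{ai}=\frac1{n_a-1}\sum_{j\ne i}(u_{ij}+u_{ji}).
$$

Regress $\widehat\phi$ on $\widehat\eta$ within each arm:

$$
\widehat\beta_a=\Big(n_a^{-1}\sum_i\widehat\eta_{ai}\widehat\eta_{ai}^\top+\lambda_n\mathbf I\Big)^{-1}n_a^{-1}\sum_i\widehat\eta_{ai}\widehat\phi_{ai}.
$$

Here $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. The ridge term is needed only when the limiting matrix is singular. The augmented statistic and its sandwich variance estimator are

$$
\widehat\Delta^{(p)}=\widehat\Delta-\widehat\beta_1^\top\widehat U_1+\widehat\beta_0^\top\widehat U_0,\qquad \widehat V^{(p)}=\sum_a\frac n{n_a^2}\sum_i(\widehat\phi_{ai}-\widehat\beta_a^\top\widehat\eta_{ai})^2. \tag{7}
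$$

No model is fitted to the event times or to the censoring times.

## 3 Asymptotic properties

The following conditions hold throughout.

- **(A1)** Patients are independent, and identically distributed within each arm. Also $n_a/n\to\rho_a\in(0,1)$.
- **(A2)** In each arm, $C$ is independent of $\mathbf T$. The function $G_a$ is continuous on $[0,\tau]$ and positive on $[0,\tau)$.
- **(A3)** No $T_q$ has an atom in $(0,\tau]$, and $\Pr(\min_qT_q<\tau)>0$.

Condition (A2) allows an atom of $C$ at $\tau$. It also allows $G_a(\tau)=0$, as under staggered entry.

Norms and inner products are those of $L_2(P)$. The design enters through

$$
w(t)=\mu[t,\tau]=G_1(t)G_0(t),\qquad K(t)=\frac1{\rho_1G_1(t)}+\frac1{\rho_0G_0(t)}.
$$

For independent patients 1 and 2 with law $P$, define

$$
\psi_t=\mathrm E\{h_{12}(t)\mid\mathbf T_1\},\qquad d_s=\int_{(s,\tau]}\mathrm E(\psi_s-\psi_t\mid\mathcal F_s)\,\mu(\mathrm dt). \tag{8}
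$$

Thus $\psi_t$ is a patient's centered midrank, and $d_s$ measures the predictable part of its future change. Put $v(s)=\|\psi_s\|^2$ and $c(s)=\langle\psi_s,d_s\rangle$. A *reversal* between $s$ and $t$ is the event $\mathcal E_{st}=\{h_{12}(s)=1,\ h_{12}(t)=-1\}$.

**Theorem 3.1.** *Assume (A1)–(A3).*

*(i) We have $V>0$ and $e(P)=V^*/V$, where*

$$
V=\int_0^\tau Kw^2\,\mathrm dv+2\int_0^\tau c\,\mathrm d(Kw),\qquad V-V^*=\int_0^\tau\|d_s\|^2\,\mathrm dK(s). \tag{9}
$$

*Moreover, $e(P)<1$ if and only if*

$$
\int_0^\tau\int_{(s,\tau]}\Pr(\mathcal E_{st})\,\mu(\mathrm dt)\,\mathrm dK(s)>0. \tag{10}
$$

*(ii) For fixed $p$ and any fixed $P_1,P_0$, the limit of $\sqrt n(\widehat\Delta^{(p)}-\Delta)$ is centered normal. Its variance is at most that of the limit of $\sqrt n(\widehat\Delta-\Delta)$, and $\widehat V^{(p)}$ estimates it consistently.*

*(iii) Under (3), $\sqrt n\,\widehat\Delta^{(p)}$ converges to $\mathcal N\{\delta(b),V^{(p)}\}$, with the same $\delta(b)$ as the standard statistic. If (10) holds, then $V^{(0)}<V$. In all cases $V^{(p)}\downarrow V^*$ as $p\to\infty$.*

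The proof is in Web Appendices A1 and A2. Condition (10) is mild. It holds, for example, if some patients are censored before $\tau$ and $(T_1,T_2)$ has a positive density on $\{0<t_2<t_1<\tau\}$. The single correction (5) then increases the limiting power against every local alternative with $\delta(b)>0$.

The loss has a direct link to conditional tie weighting. Let $Q=2$ with independent components, and let $S(t)=\Pr(T_1>t)$. For two patients alive at $s$, the next death is equally likely to be that of either one. Hence

$$
d_s=\widetilde h_s\int_{(s,\tau]}\Big[1-\Big\{\frac{S(t)}{S(s)}\Big\}^2\Big]\mu(\mathrm dt),\qquad \widetilde h_s=\mathrm I\{T_1>s\}\{\psi_s-\mathrm E(\psi_s\mid T_1>s)\}. \tag{11}
$$

The squared ratio is the conditional tie probability of Fang and Li (2026a). The standard test acts as though it were one.

To bound the loss in general, let $\mathcal P_Q$ be the class of laws that satisfy (A3) and at least one of the following conditions.

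- **(P1) Shared frailty.** Given some random variable $Z>0$, the components are independent and $\Pr(T_q>t\mid Z)=\exp\{-Z\Lambda_q(t)\}$ for $t\le\tau$. The $\Lambda_q$ are finite and continuous.
- **(P2) Monotone prognosis.** For all $s<t\le\tau$, the law of $R(t)$ given $\mathcal F_s$ depends only on $R(s)$ and is stochastically nondecreasing in it.

Condition (P1) places no restriction on the law of $Z$. It covers independence and the positively dependent Gumbel–Hougaard, Clayton and Frank copulas (Oakes, 1989), with any continuous margins that have positive survival at $\tau$. For $Q=2$, condition (P2) is nonparametric. It says that, among survivors, a later hospitalization or none at all does not predict shorter remaining survival.

For $1\le m\le Q$ and $0<t_1<\dots<t_m<\tau$, write $w_k=w(t_k)$, $K_k=K(t_k)$ and $w_{m+1}=0$. Define

$$
A(\mathbf t)=\sum_{k=1}^m(w_k-w_{k+1})^2K_k,\qquad B(\mathbf t)=\sum_{k=2}^mw_k^2(K_k-K_{k-1}). \tag{12}
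$$

**Theorem 3.2.** *For every $Q$ and every design satisfying (A1) and (A2),*

$$
\inf_{P\in\mathcal P_Q}e(P)=\inf_{m\le Q}\ \inf_{0<t_1<\dots<t_m<\tau}\frac{A(\mathbf t)}{A(\mathbf t)+B(\mathbf t)}. \tag{13}
$$

*The infimum is unchanged if $P$ is restricted to independent components. In contrast, if $Q\ge2$ and $w(\tau)<1/2$, the infimum over all laws satisfying (A3) is zero.*

The proof is in Web Appendices A3 and A4. It follows three independent patients and records each time at which their most serious event so far moves to a higher priority. There are at most $Q$ such times. Under positive dependence, the loss is at most one third of the mean of $B$ at these times, and the variance is at least one third of the mean of $A+B$.

Minimizing over designs gives universal constants. With $g_{Q+1}=0$, define

$$
e_Q=\inf_{1=g_1\ge\dots\ge g_Q>0}\ \frac{\sum_{k=1}^Q(g_k^2-g_{k+1}^2)^2/g_k}{1-2\sum_{k=2}^Qg_k^2(g_{k-1}-g_k)}. \tag{14}
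$$

**Corollary 3.3.** *Assume (A1), (A2) and $P\in\mathcal P_Q$.*

*(i) If $G_1=G_0$, then $e(P)\ge e_Q$ for every allocation ratio. The constant is sharp for each such design with $G_1(\tau)=0$. In particular,*

$$
e_2=1-\max_{0\le g\le1}\frac{g^3(1-g)}{1-2g^2(1-g)}=0.8525\ldots,
$$

*and $Qe_Q\to16/3$ as $Q\to\infty$.*

*(ii) If $Q=2$, then $e(P)\ge3/4$ for all $G_1$, $G_0$ and allocation ratios. No larger constant has this property.*

## 4 Numerical values of the bounds

The constants in (14) follow from a one-dimensional recursion. For $\ell\in(0,1)$, set $x_1=0$ and

$$
x_{k+1}=\max_{0\le g\le1}\{g^3(1-g)+2\ell g^2(1-g)+g^3x_k\}.
$$

Web Appendix A5 shows that $e_Q\ge1-\ell$ exactly when $x_Q\le\ell$. Table 1 gives the first values.

**Table 1.** Worst-case efficiency of the standard test over $\mathcal P_Q$ under equal censoring, truncated to three decimals.

| $Q$ | 1 | 2 | 3 | 4 | 5 |
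|---|---|---|---|---|---|
| $e_Q$ | 1 | 0.852 | 0.737 | 0.648 | 0.577 |

The worst case for $Q=2$ is extreme. Nearly everyone is hospitalized early, about 27% are then censored, and the rest die in an unrelated order.

The loss can be far smaller when mortality is low. Take two independent components, a constant death hazard $\lambda$, and $G_1(t)=G_0(t)=1-t/\tau$. The integral in (11) is at most $xw(s)$, where $x=2\lambda\tau/3$. Hence $c\le xwv$ and $\|d_s\|^2\le x^2w(s)^2v(s)$. For $x\le1$, substitution in (9) gives

$$
1-e(P)\le\frac{x^2}{3-2x}.
$$

At $\lambda\tau=0.3$, which is 26% mortality by $\tau$, the efficiency exceeds 0.98 for every hospitalization law.

## 5 Application to restricted-time win estimands

Suppose now that $G_1(\tau)G_0(\tau)>0$ and that the target is $\mathrm{NB}(\tau)$. The preceding results suggest accepting each provisional verdict and correcting it when a change is observed. Define the *verdict weighting* estimator

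$$
\widehat{\mathrm{NB}}^{(\mathrm{vw})}(\tau)=\frac1{n_1n_0}\sum_{i\in\text{arm }1}\ \sum_{j\in\text{arm }0}\int_{(0,\,C_i\wedge C_j]}\frac{\mathrm dh_{ij}(t)}{\widehat G_1(t)\widehat G_0(t)}. \tag{15}
$$

A hospitalization win at $t$ contributes $1/\{\widehat G_1(t)\widehat G_0(t)\}$. If a death reverses it at $t'$ while both patients are followed, then $2/\{\widehat G_1(t')\widehat G_0(t')\}$ is subtracted. Weighting increments in this way adapts the idea of the partitioned cost estimator of Bang and Tsiatis (2000) to pairs.

Define efficiency by (4), using the drift and variance of the estimator concerned. It is now the ratio of the semiparametric variance bound for $\mathrm{NB}(\tau)$ to the estimator's variance, at $P_1=P_0=P$. Put $\overline G=K(0)/K(\tau)$. Under equal censoring, $\overline G$ is the probability $G_1(\tau)$ of complete follow-up.

**Theorem 5.1.** *Assume (A1)–(A3) and $G_1(\tau)G_0(\tau)>0$. Let each $\widehat G_a$ be nonincreasing and uniformly consistent on $[0,\tau]$. Then (15) is consistent for $\mathrm{NB}(\tau)$ under all $P_1,P_0$, and is asymptotically normal under (3). For every $Q\ge2$,*

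$$
\inf_{P\in\mathcal P_Q}e^{(\mathrm{vw})}(P)=\frac1{2-\overline G}>\frac12.
$$

*For the IPCW estimator of Cui et al. (2025) with Kaplan–Meier weights, the corresponding infimum is at most $\overline G$.*

The proof is in Web Appendix A6. Kaplan–Meier weights meet the requirement on $\widehat G_a$ when survival to $\tau$ has positive probability in each arm.

If 20% of patients have complete follow-up, the efficiency of IPCW can approach 0.20, whereas that of (15) stays above 0.55 on $\mathcal P_Q$. Positive dependence is needed only for this guarantee, and not for consistency. The theorem compares worst cases, and does not say that (15) beats IPCW at every law.

## 6 Discussion

Accepting censoring-induced ties has a cost whenever verdicts can be reversed. For two positively dependent components under equal independent censoring, the cost is below 15% of the sample size, whatever the event rates. Large gains over IPCW should therefore not be read as gains available over the standard test. For the restricted-time estimand, modeling the joint event times cannot halve the null variance of verdict weighting on $\mathcal P_Q$, as long as the estimator remains regular in the nonparametric model.

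The results also show where a correction may be worthwhile. The guarantee for the standard test weakens as components are added. It disappears when nonfatal events can predict longer survival. The augmentation (7) remains valid in both situations.

The bounds are asymptotic and local to the null hypothesis, and we have not studied finite-sample performance. They do not limit gains from baseline covariates or from a model for the treatment effect. They also leave intact the objection that $\Delta$ depends on the censoring law. Covariate-dependent censoring, recurrent event counts and equivalence margins are not covered. With counts a verdict can change arbitrarily often, so a different argument would be needed.

## Web Appendix A1: Proof of Theorem 3.1(i)

We treat two cases together. The *standard case* has $w=G_1G_0$. The *restricted case* has $G_1(\tau)G_0(\tau)>0$, $w\equiv1$, and $\mu$ equal to the unit mass at $\tau$. In both cases $w(t)=\mu[t,\tau]$, the functions $w/G_a$ and $Kw$ are bounded, and $\int w^2\,\mathrm dK<\infty$. With known weights, the statistic has kernel

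$$
H_{ij}=\int_{(0,\,C_i\wedge C_j]}\frac w{G_1G_0}\,\mathrm dh_{ij}.
$$

The verdict has at most $2Q$ jumps, so this kernel is bounded.

**Influence functions.** Under the null hypothesis, the Hoeffding decomposition writes the statistic as

$$
n_1^{-1}\sum_i\phi_1(O_i)-n_0^{-1}\sum_j\phi_0(O_j)+O_p(n^{-1}),\qquad \phi_a=\int_{(0,C]}\frac w{G_a}\,\mathrm d\psi.
$$

Fix an arm and drop its subscript. Put $F=1-G$. Integrals against $\mathrm dF$ and $\mathrm dK$ are over $(0,\tau)$. For a bounded measurable process $f_t=f_t(\mathbf T)$, let

$$
J(f)=f_C\,\mathrm I\{C<\tau\}-\int_0^Cf_t\,\frac{\mathrm dF(t)}{G(t)}.
$$

Given $\mathbf T$, this is the integral of a deterministic function against the compensated counting process of $C$. Hence

$$
\mathrm E\{J(f)\mid\mathbf T\}=0,\qquad \mathrm E\{J(f)J(f')\mid\mathbf T\}=\int ff'\,\mathrm dF. \tag{S1}
$$

Define $\xi=\int\psi_t\,\mu(\mathrm dt)$ and $D_s=-\int_{(s,\tau]}w\,\mathrm d\psi$. By Fubini's theorem, $D_s=\int_{(s,\tau]}(\psi_s-\psi_t)\,\mu(\mathrm dt)$. Thus $D_0=-\xi$, $D_\tau=0$, $|D_s|\le2w(s)$ and $d_s=\mathrm E(D_s\mid\mathcal F_s)$. Integration by parts gives

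$$
\phi=\int_{(0,C]}\frac{\mathrm dD}G=\xi+J(D/G). \tag{S2}
$$

**Projection on the scores.** Let $M_s=\mathrm E(\xi\mid\mathcal F_s)$. Since $\xi+D_s$ is $\mathcal F_s$-measurable, $D_s-d_s=M_s-\xi$. We take versions that are jointly measurable in $s$ and the history at $s$, with $|d_s|\le2w(s)$, and with $d_s=0$ after death.

The observed-data score for a direction $b$ is $\mathrm E(b\mid O)$. The variable $J(d/G)$ is a function of $O$ with mean zero given $\mathbf T$, so it is orthogonal to every score. The rest of $\phi$ is

$$
\phi^*=\xi+J\{(M-\xi)/G\}=N_C,\qquad N_s=\frac{M_s}{G(s)}-\int_0^sM\,\mathrm d(1/G).
$$

The process $N$ is a mean-zero martingale that is constant after death. If $G(t)>0$, then $b=N_t$ is bounded and has score $N_{C\wedge t}$. So $\phi^*$ is itself a score when $G(\tau)>0$.

When $G(\tau)=0$, boundedness of $(M-\xi)/G$ gives $|N_s|\le\text{const}\cdot\{1-\log G(s)\}$. The variable $-\log G(C)$ is exponential, so $N_{C\wedge t}\to N_C$ in $L_2$ as $t\uparrow\tau$. In either case $\phi^*$ is the projection of $\phi$ on the closure of the scores.

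By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), the drift under (3) is

$$
\delta(b)=\mathrm E(\phi_1b_1)-\mathrm E(\phi_0b_0)=\langle\xi,b_1-b_0\rangle.
$$

Also $I(b)=\sum_a\rho_a\mathrm E\{\mathrm E(b_a\mid O)^2\}$. The Cauchy–Schwarz inequality gives $\delta(b)^2\le V^*I(b)$, where $V^*=\sum_a\mathrm E(\phi_a^{*2})/\rho_a$. Equality is approached as the two scores tend to $\phi_1^*/\rho_1$ and $-\phi_0^*/\rho_0$. Hence $\sup_b\delta(b)^2/I(b)=V^*$. By (S1) and (S2),

$$
V=K(0)\|\xi\|^2+\int\|D_s\|^2\,\mathrm dK,\qquad V^*=K(0)\|\xi\|^2+\int\|D_s-d_s\|^2\,\mathrm dK. \tag{S3}
$$

Subtraction proves the second formula in (9).

**The first formula in (9).** The law of $R(s)$ has no atom except at infinity. Therefore $v(s)=[1-\Pr\{R(s)=\infty\}^3]/3$, which is continuous and nondecreasing.

For $s<\tau$, let $\Psi_s=\int_{(s,\tau]}\psi_t\,\mu(\mathrm dt)=w(s)\psi_s-D_s$. Since $c=\langle\psi,D\rangle$ and $\mathrm d\Psi=\psi\,\mathrm dw$,

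$$
\|D\|^2=\|\Psi\|^2-w^2v+2wc,\qquad \mathrm d\|\Psi\|^2=2(wv-c)\,\mathrm dw.
$$

Two integrations by parts give, for $u<\tau$,

$$
K(0)\|\xi\|^2+\int_0^u\|D\|^2\,\mathrm dK=\int_0^uKw^2\,\mathrm dv+2\int_0^uc\,\mathrm d(Kw)+K(u)w(u)^2\Big\{\Big\|\frac{\Psi_u}{w(u)}\Big\|^2-v(u)\Big\}.
$$

By (A3), $\psi$ is continuous in $L_2$, so $\Psi_u/w(u)\to\psi_\tau$. The last term therefore vanishes as $u\uparrow\tau$, which proves (9).

The measure $\mathrm d(Kw)$ is absolutely continuous with respect to $\mathrm dK$. If $V$ were zero, then $d_s=0$ for $\mathrm dK$-almost every $s$, and (9) would give $V=\int Kw^2\,\mathrm dv$. This is positive by (A3), a contradiction. Hence $V>0$ and $e(P)=V^*/V$.

**Reversals.** Let $g$ be a bounded variable attached to a patient, constant on $\{R(s)=\infty\}$. Write $g_1,g_2$ for its values in two independent patients. For $t>s$,

$$
\langle\psi_s-\psi_t,g\rangle=\tfrac12\mathrm E[\{h_{12}(s)-h_{12}(t)\}(g_1-g_2)]=2\,\mathrm E\{(g_1-g_2)\mathrm I(\mathcal E_{st})\}. \tag{S4}
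$$

The first equality uses antisymmetry. For the second, a pair tied at $s$ is almost surely event free and so has $g_1=g_2$. A pair untied at $s$ is almost surely untied at $t$.

If (10) fails, take $g=d_s$ and integrate (S4) against $\mu$. This gives $d_s=0$ for $\mathrm dK$-almost every $s$, so $e(P)=1$.

Now take $g=\psi_s$. Then $g_1>g_2$ almost surely on $\{h_{12}(s)=1\}$. Hence $c\ge0$, and under (10), $c>0$ on a set of positive $\mathrm dK$-measure. On that set $d_s\ne0$, so $e(P)<1$. ∎

## Web Appendix A2: Proof of Theorem 3.1(ii) and (iii)

For arbitrary $P_1,P_0$, let

$$
\phi_1=\mathrm E(H_{ij}\mid O_i)-\Delta,\qquad \phi_0=\Delta-\mathrm E(H_{ij}\mid O_j),\qquad \eta_a=\mathrm E(u_{ij}+u_{ji}\mid O_i).
$$

The kernels are bounded and $\mathrm E u_{ij}=0$, so $\widehat U_a=n_a^{-1}\sum_i\eta_a(O_i)+O_p(n^{-1})$. Each of $\widehat\phi_{ai}$ and $\widehat\eta_{ai}$ differs from its population counterpart by $O(n^{-1/2})$ in $L_2$. The empirical moments $\widehat\Sigma$ and $\widehat\zeta$ that define $\widehat\beta_a$ are therefore within $O_p(n^{-1/2})$ of $\Sigma=\mathrm E\,\eta_a\eta_a^\top$ and $\zeta=\mathrm E\,\eta_a\phi_a$.

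The vector $\zeta$ lies in the range of $\Sigma$. Hence $\beta_{a,n}=(\Sigma+\lambda_n\mathbf I)^{-1}\zeta$ converges to the least squares coefficient $\beta_a=\Sigma^+\zeta$. Moreover,

$$
\widehat\beta_a-\beta_{a,n}=(\widehat\Sigma+\lambda_n\mathbf I)^{-1}\{\widehat\zeta-\zeta-(\widehat\Sigma-\Sigma)\beta_{a,n}\}=O_p(n^{-1/2}\lambda_n^{-1})=o_p(1).
$$

So $\widehat\Delta^{(p)}$ has the expansion of $\widehat\Delta$ with $\phi_a$ replaced by the least squares residual $\phi_a-\beta_a^\top\eta_a$. This gives asymptotic normality and the variance inequality. The same $L_2$ bounds give consistency of $\widehat V^{(p)}$, which proves (ii).

Now let $P_1=P_0=P$. Consider a coordinate of $u_{ij}$ with antisymmetric contrast $k_{ij}(t)$, and put

$$
\widetilde k_t=\mathrm I\{T_{1i}>t\}\,\mathrm E[\mathrm I\{T_{1j}>t\}k_{ij}(t)\mid\mathbf T_i].
$$

Then $\mathrm E(u_{ij}\mid O_i)=\mathrm I\{C_i<\tau\}G(C_i)\widetilde k_{C_i}$ and $\mathrm E(u_{ji}\mid O_i)=-\int_0^{C_i}\widetilde k\,\mathrm dF$. That coordinate of $\eta_a$ is thus $J(G\widetilde k)$, which is orthogonal to all scores. The drift is therefore unchanged, and $V^{(p)}\ge V^*$.

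For $k=h$, we have $\widetilde h_t=\mathrm I\{T_1>t\}\{\psi_t-\Pr(T_1\le t)\}$. The variable $d_t$ has mean zero and vanishes after death. So (S1) and (S2) give

$$
\mathrm E\{\phi_aJ(G_a\widetilde h)\}=\int\langle d_t,\widetilde h_t\rangle\,\mathrm dF_a=\int c\,\mathrm dF_a.
$$

The measures $\mathrm dK$ and $\mathrm dF_1+\mathrm dF_0$ have the same null sets. Under (10), this covariance is therefore positive in at least one arm, and $V^{(0)}<V$.

It remains to approximate $J(d/G)$. For $k_{ij}=f(\mathbf T_i)-f(\mathbf T_j)$,

$$
\widetilde k_t=S(t)\,\mathrm I\{T_1>t\}\{f_t-\mathrm E(f_t\mid T_1>t)\}.
$$

Let $\mathrm d\pi=G^2S^2\,\mathrm I\{T_1>t\}\,\mathrm dF\,\mathrm dP$ and $f^*=d/(G^2S)$. Then $f^*\in L_2(\pi)$ and $\mathrm E(f_t^*\mid T_1>t)=0$. Centering is a contraction, so (S1) yields

$$
\mathrm E\big[\{J(G\widetilde k)-J(d/G)\}^2\big]\le\int(f-f^*)^2\,\mathrm d\pi.
$$

The indicators (6) are closed under products and include the constant function. They generate the $\sigma$-field of time and history among survivors. Their span is therefore dense in the corresponding $L_2(\pi)$, and $V^{(p)}\downarrow V^*$. ∎

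## Web Appendix A3: Two inequalities under positive dependence

Put $\gamma(s,t)=\langle\psi_s,\psi_s-\psi_t\rangle$ for $s\le t$.

**A representation of (P1).** Given $Z$, let the events of type $q$ form independent Poisson processes on $(0,\tau]$ with intensities $Z\,\mathrm d\Lambda_q$. Let $T_q$ be the first point of type $q$. Assign to a point of type $q$ at time $t$ the code $(q-1)\tau+t$. Then $R(t)$ is the smallest code among the points up to time $t$.

Fix $s$, and let $Y_t$ be the smallest code among points in $(s,t]$. Then $R(t)=R(s)\wedge Y_t$, and $Y_t$ is independent of $\mathcal F_s$ given $Z$. There are bounded, continuous, nondecreasing functions $L$ and $L_t$, vanishing at zero, such that for finite $r$,

$$
\Pr\{R(s)>r\mid Z\}=e^{-ZL(r)},\qquad \Pr(Y_t>r\mid Z)=e^{-ZL_t(r)}.
$$

Given $R(s)=r$, the likelihood of $Z=z$ is proportional to $ze^{-zL(r)}$ for finite $r$, and to $e^{-zL(\infty)}$ for $r=\infty$. The ratio of the likelihood at a larger $r$ to that at a smaller $r$ is nonincreasing in $z$. So $Z$ is stochastically nonincreasing in $R(s)$. It follows that

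$$
\Pr\{R(t)>x\mid R(s)=r\}=\mathrm I\{r>x\}\,\mathrm E\{e^{-ZL_t(x)}\mid R(s)=r\}
$$

is nondecreasing in $r$. Under either (P1) or (P2), therefore,

$$
R(t)\text{ given }R(s)\text{ is stochastically nondecreasing in }R(s). \tag{S5}
$$

**Three patients.** Take three independent patients with law $P$. Let $q^*(t)$ be the smallest index of any event that they have had by time $t$, with $q^*(t)=\infty$ if there is none. Let $\sigma_1<\dots<\sigma_m$ be the jump times of $q^*$ in $(0,\tau]$. Then $0\le m\le Q$, and almost surely no jump occurs at $\tau$.

Write $\sigma(s)$ for the first jump after $s$. We set $\sigma_1$ or $\sigma(s)$ to infinity when the jump does not exist, and put $w(\infty)=0$.

**Lemma 1.** *We have $3v(s)=\Pr(\sigma_1\le s)$. If $P\in\mathcal P_Q$ and $s<t\le\tau$, then*

$$
3\gamma(s,t)\le\Pr\{\sigma_1\le s,\ \sigma(s)\le t\}.
$$

*Proof.* We start from the classical three-point representation of rank covariance (see Kruskal, 1958). It gives $3\langle\psi_s,\psi_t\rangle=\mathrm E\chi$, where

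$$
\chi=\frac12\sum_{(i,j,k)}h_{ij}(s)h_{ik}(t)
$$

and the sum is over the six orderings of the patients. After terms are collected, the coefficient of $h_{ik}(t)$ is $\{h_{ij}(s)-h_{kj}(s)\}/2$. Almost surely, one of three cases occurs.

- All three patients are event free at $s$. Then $\chi=0$.
- Their standings at $s$ are distinct. Then $\chi$ is the verdict at $t$ of the best patient at $s$ against the worst.
- Exactly two are event free. Then $\chi$ is the average of their two verdicts at $t$ against the third.

Let $i^+$ and $i^-$ be the best and worst patients at $s$, with a tie for best broken by the label. Tied patients are exchangeable given the standings, so

$$
3\langle\psi_s,\psi_t\rangle=\mathrm E[h_{i^+i^-}(t)\,\mathrm I\{\sigma_1\le s\}]. \tag{S6}
$$

Taking $t=s$ proves the first assertion.

On $\{\sigma_1\le s\}$, put $q=q^*(s)$. Let $\overline R_i=R_i(t)$ if $R_i(t)\le(q-1)\tau$, and $\overline R_i=\infty$ otherwise. If $\overline R_{i^+}=\overline R_{i^-}=\infty$, neither patient has an event of index below $q$ by time $t$. Patient $i^-$ had the earlier event of type $q$, so $h_{i^+i^-}(t)=1$. In every other case the verdict is the sign of $\overline R_{i^+}-\overline R_{i^-}$. Both values are infinite when $\sigma(s)>t$, and hence

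$$
h_{i^+i^-}(t)\ge\mathrm I\{\sigma(s)>t\}+\operatorname{sign}(\overline R_{i^+}-\overline R_{i^-}).
$$

Condition on the three standings at $s$, which determine $i^+$, $i^-$ and $q$. The variables $\overline R_{i^+}$ and $\overline R_{i^-}$ are then independent. By (S5) the first is stochastically at least as large as the second, so the sign has nonnegative mean. Thus (S6) is at least $\Pr\{\sigma_1\le s,\ \sigma(s)>t\}$. Subtracting from $3v(s)$ completes the proof. ∎

**Lemma 2.** *If $P\in\mathcal P_Q$ and $s<\tau$, then*

$$
\|d_s\|^2\le\int_{(s,\tau]}\int_{(s,\tau]}\gamma(s,t\wedge u)\,\mu(\mathrm dt)\,\mu(\mathrm du).
$$

*Proof.* Under (P2), let $\mathcal G=\mathcal F_s$. Otherwise (P1) holds, and we let $\mathcal G$ be generated by $\mathcal F_s$ and $Z\,\mathrm I\{R(s)<\infty\}$. This reveals the frailty only for patients who have had an event. In both cases every $\mathcal G$-measurable variable is constant on $\{R(s)=\infty\}$, so (S4) applies.

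Put $m_t=\mathrm E(\psi_t\mid\mathcal G)$. We claim that

$$
\langle\psi_s-m_t,m_u\rangle\ge0\qquad(t,u>s). \tag{S7}
$$

This suffices. Jensen's inequality gives

$$
\|d_s\|^2\le\iint\langle\psi_s-m_t,\psi_s-m_u\rangle\,\mu(\mathrm dt)\,\mu(\mathrm du).
$$

The integrand is symmetric, and for $t\le u$ it is at most $\langle\psi_s-m_t,\psi_s\rangle=\gamma(s,t)$ by (S7).

By (S4), the claim is equivalent to

$$
\mathrm E\{m_{u,1}\mathrm I(\mathcal E_{st})\}\ge\mathrm E\{m_{u,2}\mathrm I(\mathcal E_{st})\}, \tag{S8}
$$

where the second subscript labels the patient. Write $\psi_u=\varphi\{R(u)\}$, where $\varphi(x)=\mathrm E\operatorname{sign}\{x-R(u)\}$ is nondecreasing. Under (P2), $m_u$ is a nondecreasing function of $R(s)$. Since $R_1(s)>R_2(s)$ on $\mathcal E_{st}$, (S8) follows.

Under (P1), define $g(r,z)=\mathrm E\{\varphi(r\wedge Y_u)\mid Z=z\}$. It is nondecreasing in $r$ and nonincreasing in $z$. We have $m_u=g\{R(s),Z\}$ when $R(s)<\infty$. Otherwise $m_u$ equals the constant $\overline g=\mathrm E\{g(\infty,Z)\mid R(s)=\infty\}$.

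Abbreviate $R_i=R_i(s)$. The reversal event is

$$
\mathcal E_{st}=\{R_1>R_2\}\cap\{Y_{t,1}<Y_{t,2}\wedge R_2\}.
$$

Given $R_1$, $R_2=r$ and the frailties $z_1,z_2$, the second event has probability

$$
\kappa_r(z_1,z_2)=\frac{z_1}{z_1+z_2}\big\{1-e^{-(z_1+z_2)L_t(r)}\big\},
$$

which is nondecreasing in $z_1$.

Condition on $R_1=\infty$ and on $(R_2,Z_2)$. The variable $\overline g-g(\infty,Z_1)$ has mean zero and is nondecreasing in $Z_1$. By Chebyshev's covariance inequality, its product with $\kappa_{R_2}(Z_1,Z_2)$ has nonnegative mean. This and the monotonicity of $g$ in $r$ give

$$
\mathrm E\{m_{u,1}\mathrm I(\mathcal E_{st})\}\ge\mathrm E\{g(R_1,Z_1)\mathrm I(\mathcal E_{st})\}\ge\mathrm E\{g(R_2,Z_1)\mathrm I(\mathcal E_{st})\}.
$$

Finally,

$$
\Pr(\mathcal E_{st},\,R_2\in\mathrm dr\mid z_1,z_2)=\frac{z_1z_2}{z_1+z_2}\,e^{-(z_1+z_2)L(r)}\big\{1-e^{-(z_1+z_2)L_t(r)}\big\}\,\mathrm dL(r)
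$$

is symmetric in $(z_1,z_2)$. We may therefore replace $g(R_2,Z_1)$ by $g(R_2,Z_2)$ in the last expectation. On $\mathcal E_{st}$ we have $R_2<\infty$, so $g(R_2,Z_2)=m_{u,2}$. This proves (S8). ∎

Integrate Lemma 1 against $\mu$, and also substitute it into Lemma 2. Since $\mu[t,\tau]=w(t)$, we obtain for $P\in\mathcal P_Q$

$$
3c(s)\le\mathrm E[\mathrm I\{\sigma_1\le s\}\,w\{\sigma(s)\}],\qquad 3\|d_s\|^2\le\mathrm E[\mathrm I\{\sigma_1\le s\}\,w\{\sigma(s)\}^2]. \tag{S9}
$$

## Web Appendix A4: Proof of Theorem 3.2

**Lower bound.** Evaluate (12) at the random times $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_m)$, with $A=B=0$ if $m=0$. For $s\in[\sigma_{k-1},\sigma_k)$ we have $\sigma(s)=\sigma_k$. So (9) and (S9) give

$$
3(V-V^*)\le\mathrm E\sum_{k=2}^mw_k^2(K_k-K_{k-1})=\mathrm E\,B(\boldsymbol\sigma).
$$

In the standard case, $Kw=G_0/\rho_1+G_1/\rho_0$ is nonincreasing. The upper bound on $c$ in (S9) thus gives a lower bound on $V$. Using also $3v(s)=\Pr(\sigma_1\le s)$,

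$$
3V\ge\mathrm E\Big[\mathrm I\{m\ge1\}\Big\{K_1w_1^2+2\sum_{k=2}^mw_k(K_kw_k-K_{k-1}w_{k-1})\Big\}\Big]=\mathrm E\{A(\boldsymbol\sigma)+B(\boldsymbol\sigma)\}. \tag{S10}
$$

The equality follows by expanding the squares in (12). Let $\ell=\sup_{\mathbf t}B/(A+B)$. Then

$$
3(V-V^*)\le\mathrm E\,B\le\ell\,\mathrm E(A+B)\le3\ell V.
$$

Hence $e(P)\ge1-\ell$, which is the right side of (13).

**Sharpness.** Fix $t_1<\dots<t_m$, and let $E_1,\dots,E_m$ be independent unit exponentials. For large $\nu$, let component $m+1-k$ occur at $t_k+E_k/\nu^2$ if $E_k\le\nu$, and never otherwise. The remaining components never occur. These components are independent and satisfy (P1) with $Z=1$.

Put $X_0=0$ and $X_k=1-2e^{-E_k}$. The variables $X_1,\dots,X_m$ are independent with mean zero and variance $1/3$. Set $t_0=0$ and $t_{m+1}=\tau$. As $\nu\to\infty$, we have $\psi_s\to X_k$ in $L_2$ for $s\in(t_k,t_{k+1})$, and $\psi_\tau\to X_m$. Therefore, for $s\in(t_k,t_{k+1})$,

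$$
\xi\to\sum_{l=1}^m(w_l-w_{l+1})X_l,\qquad D_s\to w_{k+1}X_k-\sum_{l>k}(w_l-w_{l+1})X_l.
$$

The variables $X_l$ with $l>k$ are independent of $\mathcal F_s$, while $X_k$ is approximated by the $\mathcal F_s$-measurable variable $\psi_s$. So $d_s\to w_{k+1}X_k$.

The integrands in (9) and (S3) that involve $d_s$ and $D_s$ are at most $16w^2$, which is $\mathrm dK$-integrable. Dominated convergence gives

$$
3V^*\to A(\mathbf t),\qquad 3(V-V^*)\to B(\mathbf t). \tag{S11}
$$

This proves (13). The calculation of (S11) holds equally in the restricted case.

**Failure without positive dependence.** If $w(\tau)<1/2$, choose $0<t_1<t_2<\tau$ with $w_2=w_1/2$. Then $K_2>K_1$. With $X$ uniform on $(-1,1)$, set

$$
T_2=t_1+(1+X)/\nu,\qquad T_1=t_2+(1-X)/\nu,
$$

and let no other event occur. Patients now die in the reverse order of their hospitalizations.

As $\nu\to\infty$, $\psi_s$ tends to $X$ on $(t_1,t_2)$ and to $-X$ on $(t_2,\tau]$. So $\xi\to(w_1-2w_2)X=0$. Since $\|D_s-d_s\|=\|M_s-\xi\|\le\|\xi\|$, dominated convergence in (S3) gives $V^*\to0$. On $(t_1,t_2)$, however, $d_s\to2w_2X$. Hence $\liminf V\ge\frac43w_2^2(K_2-K_1)>0$, and $e(P)\to0$. ∎

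## Web Appendix A5: Proof of Corollary 3.3

**Equal censoring.** If $G_1=G_0=G$, then $w=G^2$ and $K=K(0)/G$. Put $g_k=G(t_k)/G(t_1)$. After division by $K(0)G(t_1)^3$, the quantity $A$ is the numerator in (14). By the identity in (S10), $A+B$ is the denominator. Sequences with $m<Q$ are included by repeating a value. If $G(\tau)=0$, continuity makes every strictly decreasing positive sequence starting at one attainable. The bound and its sharpness now follow from Theorem 3.2.

With this normalization,

$$
B-\ell(A+B)=\sum_{k=2}^Q\Big\{g_k^3\Big(1-\frac{g_k}{g_{k-1}}\Big)+2\ell g_k^2(g_{k-1}-g_k)\Big\}-\ell.
$$

The sum is homogeneous of degree three. Maximizing over successive ratios shows that its supremum is $x_Q$, which justifies the recursion in Section 4.

For $Q=2$, we have $B/(A+B)=g^3(1-g)/\{1-2g^2(1-g)\}$. Its derivative has the sign of $3-4g-2g^2+4g^3-2g^4$. This polynomial decreases on $[0,1]$ and vanishes at $g=0.7306\ldots$, where the ratio is $0.14747\ldots$.

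**Many components.** Write the numerator in (14) as $\sum a_k^2$, where

$$
a_k=\frac{g_k^2-g_{k+1}^2}{\sqrt{g_k}}\le\int_{g_{k+1}}^{g_k}2\sqrt u\,\mathrm du.
$$

The sum in the denominator is at most $\int_0^1u^2\,\mathrm du$, so the denominator lies in $[1/3,1]$. The choice $g_k^{3/2}=1-(k-1)/Q$ gives $a_k\le4/(3Q)$, and hence $e_Q\le16/(3Q)$.

Now take sequences within $Q^{-2}$ of the infimum. For these, $\sum a_k^2\to0$. Since $a_k\ge(g_k-g_{k+1})^{3/2}$, the mesh of the partition tends to zero. The Riemann sums converge, so $\sum a_k\to4/3$ and the denominator tends to $1/3$. The inequality $Q\sum a_k^2\ge(\sum a_k)^2$ then gives $\liminf Qe_Q\ge16/3$.

**Unequal censoring.** Let $Q=2$. The case $m=1$ has $B=0$. For $m=2$, put $r=w_2/w_1$ and $k=K_2/K_1$. Since $Kw$ is nonincreasing, $kr\le1$. Therefore

$$
\frac{A-3B}{K_1w_1^2}=(1-r)^2+3r^2-2kr^2\ge(1-2r)^2\ge0,
$$

and $A/(A+B)\ge3/4$. Equality is approached by taking $G_0\equiv1$, $G_1(t_2)=G_1(t_1)/2$ and $\rho_1\to0$. ∎

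## Web Appendix A6: Proof of Theorem 5.1

**Estimated weights.** Let

$$
\widehat H(t)=\frac1{n_1n_0}\sum_{i,j}h_{ij}(t\wedge C_i\wedge C_j),\qquad H=\mathrm E\widehat H,\qquad \mathbb H_n=\sqrt n(\widehat H-H).
$$

Each summand is a difference of two nondecreasing processes bounded by $4Q$, whose means are continuous by (A3). Such processes have $L_2$ bracketing numbers of order $\epsilon^{-2}$. For averages of independent summands, the bracketing maximal inequality (van der Vaart, 1998, Lemma 19.36) gives

$$
\lim_{\epsilon\downarrow0}\limsup_n\mathrm E\sup_{|t-s|\le\epsilon}|\mathbb H_n(t)-\mathbb H_n(s)|=0. \tag{S12}
$$

A two-sample U-statistic is an average, over matchings, of means of $n_1\wedge n_0$ independent summands (Hoeffding, 1963). Jensen's inequality therefore extends (S12) to $\widehat H$.

Put $\omega=1/(G_1G_0)$ and $\widehat\omega=1/(\widehat G_1\widehat G_0)$. Their difference has supremum norm $o_p(1)$ and, by monotonicity, total variation $O_p(1)$. Replace $\mathbb H_n$ by its step approximation on a fixed finite grid. The integral of $\widehat\omega-\omega$ against this approximation is $o_p(1)$. By integration by parts, the error of the replacement is at most $O_p(1)$ times the supremum in (S12). Refining the grid shows that $\int(\widehat\omega-\omega)\,\mathrm d\mathbb H_n=o_p(1)$. Hence

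$$
\widehat{\mathrm{NB}}^{(\mathrm{vw})}(\tau)=\int\omega\,\mathrm d\widehat H+\int(\widehat\omega-\omega)\,\mathrm dH+o_p(n^{-1/2}).
$$

The first term is a bounded U-statistic with mean $\mathrm{NB}(\tau)$, and the second is $o_p(1)$. This proves consistency.

Under the null hypothesis $H\equiv0$, so the second term vanishes. By contiguity, estimating the weights is also negligible under (3). Web Appendix A1 therefore applies in its restricted case.

**The bound.** With $w\equiv1$ and $\mu$ the unit mass at $\tau$, Lemmas 1 and 2 give $\|d_s\|^2\le c(s)\le v(s)$. Set $x=\int c\,\mathrm dK$ and $y=\int K\,\mathrm dv$. By (9), $V=y+2x$ and $V-V^*\le x$. Also,

$$
x\le\int v\,\mathrm dK=\int\{K(\tau)-K(t)\}\,\mathrm dv(t)\le(\overline G^{-1}-1)\,y.
$$

Consequently,

$$
1-e^{(\mathrm{vw})}(P)\le\frac x{y+2x}\le\frac{1-\overline G}{2-\overline G}.
$$

For sharpness, use (S11) with $m=2$, where $A=K_2$ and $B=K_2-K_1$. Letting $t_1\downarrow0$ and $t_2\uparrow\tau$ gives $A/(A+B)\to1/(2-\overline G)$.

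**IPCW.** The estimator of Cui et al. (2025) counts a comparison on component 2 only if both patients are observed alive through $\tau$, and weights it by $1/\{\widehat G_1(\tau)\widehat G_0(\tau)\}$. Take a law in $\mathcal P_Q$ under which only component 2 occurs, and only before time $\epsilon$.

With Kaplan–Meier weights, the estimator is then the Mann–Whitney net benefit among patients with $C=\tau$. Its limiting variance is $K(\tau)v(\tau)$, and its drift is $\langle\psi_\tau,b_1-b_0\rangle$, the same as that of (15).

For this law $M_s=\xi$ when $s\ge\epsilon$, so (S3) gives $V^*\le K(\epsilon)v(\tau)$. The efficiency of IPCW is thus at most $K(\epsilon)/K(\tau)$, which tends to $\overline G$ as $\epsilon\downarrow0$. ∎
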